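# Entropy of Band-Limited Functions outside Hilbert Space, with the Sharp Remainder in the Kolmogorov–Tikhomirov Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Band-limited functions of bounded energy have entropy rate exactly $D\ln(1/\varepsilon)$, where $D$ is the Nyquist density. We prove that in the uniform norm, the original setting of Kolmogorov and Tikhomirov, this identity fails at every accuracy $\varepsilon\in(0,1)$. The excess is of exact order $\varepsilon$ as $\varepsilon\to0$, in every dimension and for every compact spectrum of positive measure. We also show that the identity singles out $p=2$ among the Paley–Wiener spaces with $1<p<\infty$.

## 1 Introduction

A band-limited signal has $D$ degrees of freedom per unit of time, which suggests that describing it to accuracy $\varepsilon$ costs $D\ln(1/\varepsilon)$ nats per unit of time. For signals of amplitude at most one and uniform error, Kolmogorov and Tikhomirov [13] confirmed this count to leading order as $\varepsilon\to0$. Their theorem is a standard benchmark in analog-to-digital conversion [14].

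For signals of energy at most one and $L^2$-error, the count is exact at every $\varepsilon\in(0,1]$. Lim and Franceschetti [15] proved this for a frequency interval. Allard and Bölcskei [1] obtained it for general compact spectra from the eigenvalues of the Landau–Pollak–Slepian operator, and interpreted it as a non-asymptotic form of the Kolmogorov–Tikhomirov theorem. The two statements concern different norms, however. We ask whether dimension counting remains exact outside Hilbert space.

We show that the entropy rate in the uniform norm is
$$D\ln\big(\varepsilon^{-1}+\theta(\varepsilon)\big),\qquad 0<\theta(\varepsilon)\le1,\qquad \liminf_{\varepsilon\to0}\theta(\varepsilon)>0.$$
Thus each degree of freedom costs a positive fraction of one extra quantization level. The main step is a covering bound for trigonometric polynomials, proved in Section 2. Section 3 applies it to the Kolmogorov–Tikhomirov class and treats $L^p$ by a related argument.

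### 1.1 Notation and terminology

Signals are real-valued and logarithms are natural. The *spectrum* of a function is the support of its distributional Fourier transform, taken with kernel $e^{-i\xi\cdot t}$. We write $|Q|$ for Lebesgue measure, $\#S$ for cardinality, $B(t,r)$ for a closed Euclidean ball, and $Q_T=[0,T]^d$. A set is *separated* if its points are at mutual distance at least $1$.

On the torus $\mathbb T=\mathbb R^d/L\mathbb Z^d$ we put $\operatorname{av}f=L^{-d}\int_{\mathbb T}f$ and $\|f\|_2^2=\int_{\mathbb T}f^2$. This norm defines the volume $\operatorname{vol}$ on finite-dimensional function spaces. The *jet* of $f$ at $t$ is $J_tf=(f(t),\nabla f(t))\in\mathbb R^{d+1}$. The symbol $\operatorname{Ent}$ denotes differential entropy, or Shannon entropy for a discrete variable.

## 2 Entropy of bounded trigonometric polynomials

**Definition 1** (Metric entropy and envelopes). For a totally bounded subset $\mathcal K$ of a normed space $E$, let $N(\varepsilon;\mathcal K,E)$ be the least number of closed $\varepsilon$-balls, centered anywhere in $E$, that cover $\mathcal K$. Put $H=\ln N$. For a bounded set $A$ of functions, the envelopes and the half-width are
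$$u_A(t)=\sup_{f\in A}f(t),\qquad l_A(t)=\inf_{f\in A}f(t),\qquad w_A=\tfrac12(u_A-l_A).$$

Diameters will always refer to the uniform norm. A set of diameter at most $2\varepsilon$ lies in the $\varepsilon$-ball about $(u_A+l_A)/2$. In $L^\infty$ we may therefore cover by such sets instead of balls. In particular, the centers need not be band-limited.

Fix $\rho>0$. We call $V$ *admissible* if it is the space of all real trigonometric polynomials on $\mathbb T$ with frequencies in a set
$$\Lambda=-\Lambda\subset(2\pi/L)\mathbb Z^d\cap B(0,1),\qquad n:=\#\Lambda\ge\rho L^d.$$
Then $\dim V=n$. Let $K=\{f\in V:\|f\|_\infty\le1\}$. In this section and in the Appendix, $X$ is uniformly distributed on $K$, so it is a stationary process on $\mathbb T$. The positive constants $c,C$ depend only on $d$ and $\rho$, and $L$ is large in terms of these. Note that $n\le CL^d$.

For the unit ball of any normed space of dimension $n\ge3$, volume comparison and the Rogers–Zong theorem [19] give
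$$\varepsilon^{-n}\le N\le(n\ln n+n\ln\ln n+5n)\,(\varepsilon^{-1}+1)^n.\tag{1}$$
The lower bound is attained by the cube when $1/\varepsilon$ is an integer, and up to a polynomial factor by the Euclidean ball [18]. For $K$ it can be improved by an exponential factor.

**Theorem 2.** *Let $\varepsilon_1\in(0,1)$. There are $\theta_0>0$ and $L_0$, depending only on $d,\rho,\varepsilon_1$, such that every admissible space with $L\ge L_0$ satisfies*
$$N(\varepsilon;K,L^\infty(\mathbb T))\ge(\varepsilon^{-1}+\theta_0)^n\qquad\text{for all }\varepsilon\in(0,\varepsilon_1].$$

The proof looks at the peaks of $X$ that nearly reach height $1$. A covering set of almost maximal volume can supply few such peaks near any given point, because a high peak constrains the gradient as well as the value. It must therefore come close to height $1$ on a large set. For small $\varepsilon$ this contradicts the distribution of $X(0)$, and for the remaining $\varepsilon$ it contradicts analyticity.

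*Proof.* A minimal covering yields a partition of $K$, up to a null set, into at most $N$ Borel cells of positive volume and diameter at most $2\varepsilon$. Let $A$ be the cell containing $X$, and put
$$\Delta(A)=\ln\frac{\operatorname{vol}(\varepsilon K)}{\operatorname{vol}A},\qquad\delta=\frac1n\,\mathbb E\Delta(A).$$
Lemma 6 in the Appendix gives $\Delta(A)\ge0$. The Shannon entropy of the partition is $n\ln(1/\varepsilon)+n\delta$, and it is at most $\ln N$. It therefore suffices to prove $\delta\ge\theta_0\varepsilon$.

*Step 1: counting peaks.* For $\eta\in(0,1)$ and $t\in\mathbb T$, define
$$E_t=\Big\{f\in K:\max_{B(t,\sqrt\eta)}f>1-\eta\varepsilon\Big\},\qquad q(\eta)=L^{-d}\,\mathbb E\,|\{t:A\cap E_t\ne\emptyset\}|.$$
We claim that, for some $c_1=c_1(d,\rho)>0$,
$$c_1\varepsilon\le q(\eta)+C\eta^{-2-d}\delta.\tag{2}$$
By (12) in Lemma 6,
$$\mathbb P(X\in E_t)\ge c\,\varepsilon\eta^{1+d/2}.\tag{3}$$

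Fix a cell $A$, and call $t$ *narrow* if $w_A(t)\le(1-\eta)\varepsilon$. Since $w_A\le\varepsilon$ everywhere, Lemma 6 shows that the narrow points have measure at most $\Delta(A)/(\rho\eta)$.

If $t$ is not narrow, choose $f_+,f_-\in A$ such that $\phi=(f_+-f_-)/(2\varepsilon)\in K$ satisfies $\phi(t)>1-\eta$. Let $f\in A\cap E_t$, say $f(t')>1-\eta\varepsilon$ with $|t'-t|\le\sqrt\eta$, and put $\psi=(f-f_-)/(2\varepsilon)\in K$. Lemma 5 and the bound $f_+(t')\le1$ give successively
$$\phi(t')>1-3\eta,\qquad\psi(t')>1-4\eta,\qquad\psi(t)>1-8\eta,\qquad|\nabla\psi(t)|\le4\sqrt\eta.$$
Hence the jets $J_t(f/\varepsilon)$, for $f\in A\cap E_t$, all lie in one set of measure $v=C\eta^{1+d/2}$.

Lemma 7(ii), applied to $A/\varepsilon$, now shows that $\mathbb P(X\in E_t\mid A)\le Cv$ for all non-narrow $t$ outside a set of measure $C\Delta(A)/v$. As $1/\eta\le C/v$, we obtain
$$\int_{\mathbb T}\mathbb P(X\in E_t\mid A)\,dt\le Cv\,|\{t:A\cap E_t\ne\emptyset\}|+\frac{C\Delta(A)}{v}.$$
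Taking expectations, dividing by $vL^d$, and using (3) proves (2).

*Step 2: small $\varepsilon$.* Let $\varepsilon\le\eta$. If $X(0)>1-6\varepsilon$, then $|\nabla X(0)|^2\le12\varepsilon$ by Lemma 5. The density of $J_0X$ is bounded by Lemma 7(i), so
$$\mathbb P(X(0)>1-6\varepsilon)\le C\varepsilon^{1+d/2}.$$
If $A\cap E_t\ne\emptyset$, then $X(t')>1-3\varepsilon$ for some $t'\in B(t,\sqrt\eta)$. By Lemma 5, $X>1-6\varepsilon$ on the whole ball $B(t',\sqrt\varepsilon)\subset B(t,2\sqrt\eta)$. Markov's inequality and stationarity give
$$q(\eta)\le(4\eta/\varepsilon)^{d/2}\,\mathbb P(X(0)>1-6\varepsilon)\le C\eta^{d/2}\varepsilon.$$
Fix $\eta=\varepsilon_0(d,\rho)$ so small that $C\eta^{d/2}\le c_1/2$. Then (2) yields $\delta\ge c\varepsilon$ for all $\varepsilon\le\varepsilon_0$.

*Step 3: $\varepsilon\in[\varepsilon_0,\varepsilon_1]$.* If the theorem failed in this range, there would be a sequence of spaces and partitions with $L\to\infty$, $\varepsilon\to\varepsilon_*\in(0,1)$, and $\delta\to0$. Then $\Delta(A)/n\to0$ in probability. Applying Lemma 8 to $(A-f_0)/\varepsilon$, with $f_0\in A$, we find $m_A\in V$ with $\|m_A\|_\infty\le4$ and
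$$\mathbb E\operatorname{av}\big(|u_A-m_A-\varepsilon|+|l_A-m_A+\varepsilon|\big)\to0.$$

Translate the quadruple $(X,l_A,u_A,m_A)$ by an independent uniform point of $\mathbb T$. The result is a stationary process on $\mathbb R^d$ with uniformly bounded, uniformly Lipschitz paths. Along a subsequence it converges in law, for locally uniform convergence, to a stationary process $(X_*,l,u,m)$. Almost surely,
$$l\le X_*\le u\le1,\qquad u=m+\varepsilon_*,\qquad l=m-\varepsilon_*.$$
Moreover, $m$ has spectrum in $B(0,1)$, so $u$ is real-analytic.

If $A\cap E_t\ne\emptyset$, then $u_A(t)\ge1-2\sqrt\eta$. By (2) and the portmanteau theorem, $\mathbb P(u(0)\ge1-2\sqrt\eta)\ge c_1\varepsilon_*$ for every $\eta$. Hence $\mathbb P(u(0)=1)>0$. By stationarity and Fubini's theorem, with positive probability $u=1$ on a set of positive measure. On this event analyticity forces $u\equiv1$, and thus $X_*\ge1-2\varepsilon_*>-\varepsilon_*$ everywhere.

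On the other hand, (12) applied to $-X$, together with the portmanteau theorem, gives
$$\mathbb P\Big(\min_{Q_T}X_*>-\varepsilon_*\Big)\le e^{-\rho(1-\varepsilon_*)T^d/2}\qquad\text{for all }T>0.$$
Letting $T\to\infty$ gives a contradiction. ∎

## 3 Applications

Let $\mathcal W=-\mathcal W\subset\mathbb R^d$ be compact, with $D=|\mathcal W|/(2\pi)^d>0$. Let $\mathcal B^p_{\mathcal W}$ be the set of functions with spectrum in $\mathcal W$ and $\|f\|_{L^p(\mathbb R^d)}\le1$. Its entropy rate is
$$h_p(\varepsilon)=\limsup_{T\to\infty}T^{-d}H\big(\varepsilon;\mathcal B^p_{\mathcal W},L^p(Q_T)\big).$$
The Hilbert space result reads
$$h_2(\varepsilon)=D\ln(1/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1].\tag{4}$$
See [15] and the proof of [1, Theorem 5]. The latter uses complex scalars, hence an extra factor $2$. It applies equally to the present ellipsoid, whose semi-axes are the square roots of the Landau–Pollak–Slepian eigenvalues.

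We shall use cutoffs $\chi=\mathbf 1_{Q_L}*\varphi$, where $\varphi\ge0$ is a Schwartz function of integral one with spectrum in $B(0,\alpha)$. Such a $\chi$ is nonnegative, has spectrum in $B(0,\alpha)$, and satisfies $\sum_{k\in\mathbb Z^d}\chi(\cdot+kL)=1$.

### 3.1 Entropy of the Kolmogorov–Tikhomirov class

For $\mathcal W=[-\sigma,\sigma]$, the theorem of Kolmogorov and Tikhomirov states that $h_\infty(\varepsilon)\sim(\sigma/\pi)\ln(1/\varepsilon)$. The sharpest earlier upper bound we know is $(\sigma/\pi)\ln(1/\varepsilon)+O(1)$, which follows from the estimates for mixed relative and absolute error in [5], continuing [6]. The next result determines the order and the sign of the remainder. It needs no regularity of $\mathcal W$, which may even be nowhere dense.

**Theorem 3.** *The upper limit defining $h_\infty$ is a limit, and*
$$h_\infty(\varepsilon)=D\ln\big(\varepsilon^{-1}+\theta(\varepsilon)\big),\qquad0<\theta(\varepsilon)\le1,\qquad\text{for all }\varepsilon\in(0,1).$$
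*The function $\theta$ is bounded away from zero on $(0,\varepsilon_1]$ for every $\varepsilon_1<1$. If $\mathcal W$ has an interior point, it is bounded away from zero on $(0,1)$. In particular, for some $c>0$,*
$$c\,\varepsilon\le h_\infty(\varepsilon)-D\ln(1/\varepsilon)\le D\varepsilon\qquad\text{for all }\varepsilon\in(0,1/2].$$

*Proof.* Write $N_T(\varepsilon)=N(\varepsilon;\mathcal B^\infty_{\mathcal W},L^\infty(Q_T))$. Translation invariance gives $N_L\le N_T^{\lceil L/T\rceil^d}$, so the limit exists. After a dilation we may assume that $\mathcal W\subset B(0,1/2)$.

For the lower bound, let $\Lambda$ consist of the points of $(2\pi/L)\mathbb Z^d$ within distance $\pi\sqrt d/L$ of $\mathcal W$. The cubes of side $2\pi/L$ centered at these points cover $\mathcal W$. Hence $n\ge DL^d$, and for large $L$ the space is admissible with $\rho=D$.

Fix $T>0$ and $\varepsilon<\varepsilon'\le\varepsilon_1<1$. For large $L$, every $f\in K$ is within $\varepsilon'-\varepsilon$ of $\mathcal B^\infty_{\mathcal W}$ on $Q_T$. Indeed, by Arzelà–Ascoli, any sequence of such functions with $L\to\infty$ has a locally uniformly convergent subsequence, whose limit has spectrum in $\mathcal W$. Covering $\mathbb T$ by translates of $Q_T$ and using Theorem 2, we get
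$$N_T(\varepsilon)^{\lceil L/T\rceil^d}\ge N(\varepsilon';K,L^\infty(\mathbb T))\ge(1/\varepsilon'+\theta_0)^{DL^d}.$$
Letting $L\to\infty$ and then $\varepsilon'\downarrow\varepsilon$ gives
$$\ln N_T(\varepsilon)\ge DT^d\ln(\varepsilon^{-1}+\theta_0)\qquad\text{for every }T>0.\tag{5}$$
Thus $\theta\ge\theta_0$ on $(0,\varepsilon_1)$, where $\varepsilon_1<1$ was arbitrary.

For the upper bound, fix $\alpha>0$ and $\beta\in(0,\varepsilon)$, and put $\mathcal W_\alpha=\mathcal W+B(0,\alpha)$. For $f\in\mathcal B^\infty_{\mathcal W}$, the periodization $\tilde f=\sum_k(\chi f)(\cdot+kL)$ is bounded by $1$ and has frequencies in $\mathcal W_\alpha$. It satisfies
$$|\tilde f-f|\le2(1-\chi)\le\beta\quad\text{on }[R,L-R]^d,$$
with $R$ independent of $L$. For large $L$ there are at most $|\mathcal W_{2\alpha}|(L/2\pi)^d$ available frequencies. The upper bound in (1) therefore gives
$$h_\infty(\varepsilon)\le\frac{|\mathcal W_{2\alpha}|}{(2\pi)^d}\ln\Big(\frac1{\varepsilon-\beta}+1\Big).$$
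Letting $\alpha,\beta\to0$ proves $\theta\le1$.

Finally, let $\xi_0$ be an interior point of $\mathcal W$, and put $\phi(t)=\prod_j\big(\sin(\pi t_j/a)/(\pi t_j/a)\big)^2$ with $a$ large. Since $\sum_k\phi(t-ak)=1$, the functions
$$\sum_{k\in\mathbb Z^d}\pm\,\phi(t-ak)\cos\big(\xi_0\cdot(t-ak)\big)$$
belong to $\mathcal B^\infty_{\mathcal W}$. They take arbitrary values $\pm1$ on $a\mathbb Z^d$. Hence $h_\infty(\varepsilon)\ge a^{-d}\ln2$ for all $\varepsilon<1$, which bounds $\theta$ from below near $\varepsilon=1$. ∎

In coding terms, a budget of $b\ge2$ bits per Nyquist sample gives optimal error exactly $2^{-b}$ in the setting of (4). In the uniform norm the optimal error lies between $(2^b-\theta_0)^{-1}$ and $(2^b-1)^{-1}$, so it exceeds $2^{-b}$ by a term of exact order $4^{-b}$. By (5), the lower bound already holds on every finite cube. Our proof does not give a numerical value for $\theta_0$, nor does it decide whether $\theta(\varepsilon)$ converges as $\varepsilon\to0$.

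### 3.2 Entropy of unit balls in Paley–Wiener spaces

For finite $p$ we use a different obstruction. Shannon's lower bound in rate-distortion theory is tight when the source splits into a reconstruction and an independent noise of maximal entropy [3]. For scalar generalized Gaussian laws, such splittings were studied through the zeros of the characteristic function in [9]. Covering asymptotics for $\ell_p^n$-balls appear in [21]. In our setting there are no independent coordinates, and the process of maximal entropy is not explicit.

**Theorem 4.** *Let $|\partial\mathcal W|=0$ and $1<p<\infty$. Then $h_p(\varepsilon)\ge D\ln(1/\varepsilon)$ on $(0,1)$. If $p\ne2$, then for every $\varepsilon_0>0$ equality holds for at most finitely many $\varepsilon\in[\varepsilon_0,1)$.*

*Proof.* Let $V$ now have the frequencies $\xi\in(2\pi/L)\mathbb Z^d$ with $B(\xi,L^{-1/2})\subset\mathcal W$, where $L$ is an integer. Its dimension satisfies $n/L^d\to D$. In this proof $X\in V$ has density proportional to $\exp(-\frac np\operatorname{av}|f|^p)$, and constants may depend on $p$ and $\mathcal W$.

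Put $r=(\operatorname{av}|X|^p)^{1/p}$. The variable $nr^p/p$ has the Gamma law of shape $n/p$, so $\mathbb Er^p=1$ and $\mathbb E|r-1|^p\to0$. For a random element $F$ of $V$ and $g\in L^p(\mathbb T)$, define
$$\mathcal E(F,g)=\frac np\,\mathbb E\operatorname{av}|F-g|^p-\operatorname{Ent}(F).$$
Then
$$\mathcal E(F,g)\ge-\ln\int_Ve^{-\frac np\operatorname{av}|f-g|^p}df\ge\mathcal E(X,0).\tag{6}$$
The first inequality is the Gibbs variational principle. The second holds because the integral is even in $g$ and, by Prékopa's theorem on marginals, log-concave in $g$.

*Step 1: the lower bound.* Take the cutoff $\chi$ with $\alpha=L^{-1/2}$, obtained by dilating a fixed $\varphi$. Then $\int_{Q_L}(1-\chi)=o(L^d)$. Since $\chi^p\le\chi$, we have $L^{-d/p}\chi X/r\in\mathcal B^p_{\mathcal W}$.

A minimal covering of this class on $Q_L$, of size $N_L$, thus provides a function $Y$ of $X$ with at most $N_L$ values in $L^p(Q_L)=L^p(\mathbb T)$ and with $\operatorname{av}|\chi X/r-Y|^p\le\varepsilon^p$. Stationarity gives $\mathbb E|X(t)/r|^p=1$, so Minkowski's inequality yields
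$$\mathbb E\operatorname{av}|X-Y|^p\le\varepsilon^p+o(1).$$
Let $F_y$ have the law of $X/\varepsilon$ given $Y=y$. Since $\operatorname{Ent}(X\mid Y)\ge\operatorname{Ent}(X)-\ln N_L$, (6) gives
$$0\le\sum_y\mathbb P(Y=y)\big[\mathcal E(F_y,y/\varepsilon)-\mathcal E(X,0)\big]\le\ln N_L-n\ln(1/\varepsilon)+o(n).\tag{7}$$
This proves the lower bound.

*Step 2: equality forces a splitting.* Suppose that $h_p(\varepsilon)=D\ln(1/\varepsilon)$. Then the sum in (7) is $o(n)$. We use a midpoint argument in the spirit of [2].

Given $Y=y$, couple $F_y$ with a copy $X'$ of $X$ by quadratic optimal transport. Then $X'$ is independent of $Y$. Entropy is concave along this transport [17], so the midpoint $(F_y+X')/2$ has entropy at least $\frac12\operatorname{Ent}(F_y)+\frac12\operatorname{Ent}(X)$. Apply (6) to the midpoint, with $g=y/(2\varepsilon)$, and average over $y$. By (7),
$$\mathbb E\operatorname{av}\gamma\Big(\frac{X-Y}\varepsilon,X'\Big)\to0,\qquad\text{where }\gamma(a,b)=\frac{|a|^p+|b|^p}2-\Big|\frac{a+b}2\Big|^p.$$
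Strict convexity and homogeneity give $|a-b|^p\le\kappa(|a|^p+|b|^p)+C_\kappa\gamma(a,b)$ for every $\kappa>0$. Hence
$$\mathbb E\operatorname{av}|X-Y-\varepsilon X'|^p\to0.\tag{8}$$

*Step 3: a limiting process.* For a weight $s:\mathbb T\to[1,2]$, put
$$\mathcal Z(s)=\int_V\exp\Big(-\frac np\operatorname{av}\big(s^{1-p}|f|^p\big)\Big)df.$$
The function $(x,s)\mapsto s^{1-p}|x|^p$ is convex, so $\mathcal Z$ is log-concave. It is also translation invariant. Averaging the integer translates of $s=1+\mathbf 1_{Q_1}$ gives
$$\mathcal Z(s)\le\mathcal Z(1+L^{-d})=(1+L^{-d})^{n(p-1)/p}\mathcal Z(1).$$
Consequently, uniformly for large $L$,
$$\mathbb E\exp\Big(c\int_{Q_1}|X|^p\Big)\le C.\tag{9}$$

The process $X$ is reproduced by convolution with a fixed Schwartz function. By (9) and stationarity, its $C^1$-norm on any fixed cube therefore has bounded moments of all orders. We fix a sequence of $L$, independent of $\varepsilon$, along which $X$ converges in law in $C(\mathbb R^d)$. The limit $X_*$ is stationary and centered, with $\mathbb E|X_*(0)|^p=1$.

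*Step 4: $X_*$ is not Gaussian if $p\ne2$.* Let $\psi_1\ne0$ and $\psi_2$ be Schwartz functions with spectra in the interior of $\mathcal W$, and let $P$ be a polynomial. For large $L$ the periodization of $\psi_2$ lies in $V$. Integrate by parts in this direction and pass to the limit using the moment bounds. With $\zeta=\int X_*\psi_1$, this gives
$$\mathbb EP'(\zeta)\int\psi_1\psi_2=D\int\psi_2(t)\,\mathbb E\big[P(\zeta)\,|X_*(t)|^{p-1}\operatorname{sgn}X_*(t)\big]dt.\tag{10}$$

Suppose that $X_*$ is Gaussian with variance $\sigma^2$, and let $k(t)=\mathbb E[\zeta X_*(t)]$. For $P(x)=x$, the expectation on the right equals $k(t)/\sigma^2$. The spectrum of $k$ lies in that of $\psi_1$ and $\psi_2$ is arbitrary, so $k=\sigma^2\psi_1/D$.

For $P(x)=x^3-3x\,\mathbb E\zeta^2$, the left side of (10) vanishes. The expectation on the right equals
$$\frac{k(t)^3}{\sigma^6}\Big(\mathbb E|X_*(0)|^{p+2}-3\sigma^2\,\mathbb E|X_*(0)|^p\Big)=(p-2)\frac{k(t)^3}{\sigma^4}.$$
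Taking $\psi_2=\psi_1$ gives $(p-2)\int\psi_1^4=0$, so $p=2$.

*Step 5: zeros.* Let $p\ne2$. By Step 4 there is $\psi\in C_c^\infty(\mathbb R^d)$ such that $\zeta=\int X_*\psi$ is neither Gaussian nor constant. By (9) and Hölder's inequality, $\mathbb Ee^{c'|\zeta|^p}<\infty$ for some $c'>0$. The characteristic function $\Phi$ of $\zeta$ is therefore entire of finite order.

If $\Phi$ had no zeros, Hadamard's theorem would make it the exponential of a polynomial. By Marcinkiewicz's theorem [16], such a characteristic function belongs to a Gaussian or constant variable. So $\Phi(z_0)=0$ for some $z_0\in\mathbb C\setminus\{0\}$.

Now let $\varepsilon$ be a point of equality. Translate the functions in (8) by an independent uniform point $t\in\mathbb T$ and integrate against $\psi$. By stationarity, $X'(t+\cdot)$ is independent of $(Y,t)$. The terms coming from $X$ and $X'$ are tight, hence so is the term coming from $Y$. Along a further subsequence we find that $\zeta$ has the law of $\zeta_1+\varepsilon\zeta'$, where $\zeta'$ is a copy of $\zeta$ independent of $\zeta_1$.

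By Fubini's theorem $\zeta_1$ has all exponential moments, so $\Phi(z)=\Phi_1(z)\Phi(\varepsilon z)$ with $\Phi_1$ entire. Thus $\Phi(z_0/\varepsilon)=0$. Since $\Phi$ has finitely many zeros in each disc, this can happen for only finitely many $\varepsilon\ge\varepsilon_0$. ∎

By (4) and Theorems 3 and 4, when $|\partial\mathcal W|=0$ and $1<p\le\infty$, dimension counting is exact on an interval of accuracies if and only if $p=2$. We do not treat $p=1$, and for finite $p\ne2$ we have not excluded the isolated exceptional accuracies that Theorem 4 allows.

## Appendix

Throughout, $V$ is admissible, $X$ is uniform on $K$, and $L$ is large in terms of $d$ and $\rho$.

**Lemma 5** (Local estimates). *Every $f\in K$ satisfies*
$$|\nabla f|^2\le2(1-f),\qquad\sqrt{1-f(t')}\le\sqrt{1-f(t)}+|t-t'|/\sqrt2.$$
*For every $f\in V$ and every separated set $S\subset\mathbb T$,*
$$\sum_{t\in S}\max_{B(t,1)}\big(f^2+|\nabla f|^2\big)\le C\|f\|_2^2.\tag{11}$$

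*Proof.* By Bernstein's inequality, the first and second derivatives of $f\in K$ in unit directions are bounded by $1$. Hence
$$1\ge f(t+\nabla f(t))\ge f(t)+\tfrac12|\nabla f(t)|^2.$$
This is the first bound, and inserting it in Taylor's formula gives the second. For (11), apply the Sobolev embedding on each ball. The balls have bounded overlap, and $\|\partial^\alpha f\|_2\le\|f\|_2$ for every multi-index $\alpha$. ∎

The next lemma combines the classical proof of the isodiametric inequality with averaging over translations.

**Lemma 6** (Volume and average width). *Every nonempty bounded Borel set $A\subset V$ satisfies*
$$\operatorname{vol}A\le(\operatorname{av}w_A)^n\operatorname{vol}K.$$
*In particular, for measurable $Q\subset\mathbb T$ and $s\in(0,1]$,*
$$\mathbb P(X\le1-s\text{ on }Q)\le e^{-\rho s|Q|/2}.\tag{12}$$

*Proof.* We may replace $A$ by its closed convex hull. By the Brunn–Minkowski inequality, $M=(A-A)/2$ has volume at least $\operatorname{vol}A$. Its elements satisfy $|f|\le w_A$.

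Translations of $\mathbb T$ act orthogonally on $V$. The Minkowski average of the images of $M$ under translations by $t_1,\dots,t_k$ therefore has volume at least $\operatorname{vol}M$. Its elements are bounded in modulus by $k^{-1}\sum_iw_A(\cdot+t_i)$. Since $w_A$ is Lipschitz, this bound tends uniformly to $\operatorname{av}w_A$ as the $t_i$ run through finer grids. The first claim follows.

The set in (12) has average half-width at most $1-s|Q|/(2L^d)$, which gives the second claim. ∎

**Lemma 7** (Anti-concentration of jets). *There is $C_0=C_0(d,\rho)$ with the following properties.*

*(i) The density of $J_0X$ is at most $C_0$.*

*(ii) Let $F$ be uniform on a Borel set $A\subset V$ of diameter at most $2$ and volume $e^{-\Delta}\operatorname{vol}K$, and let $v>0$. Call $t$ exceptional if some Borel set $R_t\subset\mathbb R^{d+1}$ satisfies $|R_t|\le v$ and $\mathbb P(J_tF\in R_t)\ge3C_0v$. Then the exceptional points lie in a set of measure at most $C\Delta/v$.*

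*Proof.* We first bound the covariance operator $\Sigma$ of $X$ from below. Take a cubic grid in $\mathbb T$ of mesh $a\in[1/(2\sqrt d),1/\sqrt d]$. The map $f\mapsto a^{d/2}f|_{\rm grid}$ is a Euclidean isometry on $V$, and Bernstein's inequality gives $\|f\|_\infty\le2\max_{\rm grid}|f|$. Central sections of a cube of side one have volume at least one [20], so $\operatorname{vol}K\ge a^{dn/2}$.

Gaussians maximize entropy for given covariance, hence $\ln\det\Sigma\ge-Cn$. Also $\operatorname{tr}\Sigma\le L^d\le n/\rho$. If more than half of the eigenvalues were below $c_2<1$, we would have $\ln\det\Sigma\le\frac n2\ln c_2+n/\rho$, which is impossible for small $c_2$. Thus $\Sigma\succeq c_2P$ for a spectral projection $P$ of rank at least $n/2$. Since $\Sigma$ commutes with translations, $P$ projects onto the polynomials with frequencies in a symmetric set $\Lambda'\subset\Lambda$.

Put $G_t=PJ_t^*:\mathbb R^{d+1}\to V$. For some $\kappa=\kappa(d,\rho)>0$,
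$$G_t^*G_t=L^{-d}\sum_{\xi\in\Lambda'}\begin{pmatrix}1&0\\0&\xi\xi^{\mathsf T}\end{pmatrix}\succeq2\kappa\,\mathrm{Id}.$$
Indeed, for a unit vector $e$, at most $C(\beta+1/L)L^d$ points of $\Lambda$ satisfy $|\xi\cdot e|\le\beta$. This is below $n/4$ when $\beta$ is small and $L$ is large.

Let $S$ be a nonempty separated set. We select a subset greedily, in the spirit of restricted invertibility [4]. By (11), the orthogonal projection $P_U$ onto any subspace $U\subset V$ satisfies
$$\sum_{t\in S}\|P_UG_t\|_{\rm HS}^2\le C\dim U.$$
Let $U$ be the span of the ranges of the $G_t$ already selected. As long as $C\dim U\le\kappa\,\#S$, we can select a point with $\|P_UG_t\|_{\rm HS}^2\le\kappa$, and this point is necessarily new. We obtain $S'\subset S$ with $\#S'\ge c\,\#S$.

For $I\subset S'$ put $J_I=(J_t)_{t\in I}$. In the block Gram–Schmidt procedure for $(G_t)_{t\in I}$, taken in the order of selection, each Schur complement is at least $\kappa\,\mathrm{Id}$. Hence
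$$\det\operatorname{Cov}(J_IX)\ge(c_2\kappa)^{(d+1)\#I}.$$
The slicing theorem of Klartag and Lehec [12, (5)–(6)] says that an even log-concave probability density on $\mathbb R^k$ with covariance $\Gamma$ is at most $C_*^k(\det\Gamma)^{-1/2}$, with $C_*$ universal. So the density of $J_IX$ is at most $C_0^{\#I}$. Taking $S=\{0\}$ proves (i).

For (ii), let $S$ be a maximal separated set of exceptional points. If $A'$ is a fiber of $J_I$ in the closed convex hull of $A$, then $(A'-A')/2\subset K\cap\ker J_I$. By Brunn–Minkowski, no such fiber has larger volume than $K\cap\ker J_I$. Fubini's theorem and the density bound give
$$\mathbb P(J_tF\in R_t\text{ for all }t\in I)\le e^\Delta(C_0v)^{\#I}.$$
This also holds for $I=\emptyset$, since $\Delta\ge0$.

Let $Z=\#\{t\in S':J_tF\in R_t\}$. Summing over $I\subset S'$ gives $\mathbb E2^Z\le e^\Delta(1+C_0v)^{\#S'}$. By Jensen's inequality,
$$3(\ln2)\,C_0v\,\#S'\le(\ln2)\,\mathbb EZ\le\Delta+C_0v\,\#S'.$$
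Hence $\#S\le C\Delta/v$. The unit balls about $S$ cover all exceptional points, which proves (ii). ∎

The last lemma says that a set of nearly maximal volume has nearly band-limited envelopes. Its proof starts with the transport argument for the isoperimetric inequality, as in [11]. We then condition on a Gaussian observation, as in stochastic localization [10], to avoid losses that grow with the dimension.

**Lemma 8** (Stability). *For every $\beta>0$ there are $\delta>0$ and $L_1$, depending only on $d,\rho,\beta$, with the following property. Let $L\ge L_1$, and let $A\subset V$ be a Borel set containing $0$, of diameter at most $2$ and volume at least $e^{-\delta n}\operatorname{vol}K$. Then some $m\in V$ with $\|m\|_\infty\le3$ satisfies*
$$\operatorname{av}\big(|u_A-m-1|+|l_A-m+1|\big)\le6\beta.$$

*Proof.* We may assume that $A$ is a convex body and that $\delta\le\beta$. Put $g=(u_A+l_A)/2$. By Lemma 6, $\operatorname{av}(1-w_A)\le\delta$. It therefore suffices to find $m$ with $\operatorname{av}|g-m|\le2\beta$.

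*Transport.* Let $M=(A-A)/2\subset K$, and let $\Phi$ be the Brenier map from the uniform measure on $M$ to that on $A$. Since both bodies are convex and the densities are constant, $\Phi$ is smooth in the interior of $M$ [7]. Its Jacobian is symmetric, with positive eigenvalues $\lambda_i$ whose product is $\operatorname{vol}A/\operatorname{vol}M\ge e^{-\delta n}$.

The support functions satisfy $s_M(\nu)=\frac12(s_A(\nu)+s_A(-\nu))$, and $M$ is symmetric. For $a<1$ the divergence theorem thus gives
$$\int_{aM}\operatorname{div}\Phi\le\int_{\partial(aM)}s_A(\nu)=\int_{\partial(aM)}s_M(\nu)=na^{n-1}\operatorname{vol}M.$$
So the mean of $\sum_i\lambda_i$ over $M$ is at most $n$. As $(\sqrt\lambda-1)^2\le\lambda-1-\ln\lambda$, the mean of $\sum_i(\sqrt{\lambda_i}-1)^2$ is at most $\delta n$. The mean of $\sum_i(\sqrt{\lambda_i}+1)^2$ is at most $4n$.

Put $\Psi(z)=\Phi(z)-z$, so that $\|\Psi(z)\|_\infty\le3$. Let $Z$ be uniform on $2^{-1/n}M$, and let $\tau=\delta^{1/4}$. The Cauchy–Schwarz inequality bounds the trace norm of the Jacobian:
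$$\mathbb E\|\nabla\Psi(Z)\|_{\rm tr}\le4\tau^2n.\tag{13}$$

*Conditioning.* Let $Y$ be the sum of $Z$ and an independent centered Gaussian vector of covariance $\tau^{-1}\mathrm{Id}$. The mutual information satisfies $I(Z;Y)\le\frac\tau2\mathbb E\|Z\|_2^2\le C\tau n$. Given $Y$, the law of $Z$ is a Gaussian of covariance $\tau^{-1}\mathrm{Id}$ conditioned on a convex set. By Caffarelli's contraction theorem [8], it is the image of the standard Gaussian under a $\tau^{-1/2}$-Lipschitz map $\Theta$.

Put $m=\mathbb E[\Psi(Z)\mid Y]$, so that $\|m\|_\infty\le3$. Let $\Pi$ be the Euclidean nearest-point projection onto $A$, and put
$$e(z)=z+m-\Pi(z+m).$$
The map $e$ is $1$-Lipschitz. Since $\Phi(z)\in A$,
$$\|e(z)\|_2^2\le\langle z+m-\Phi(z),e(z)\rangle=\langle m-\Psi(z),e(z)\rangle.$$
For Lipschitz maps $F_1,F_2:V\to V$, the Gaussian covariance identity reads
$$\mathbb E\langle F_1(\Gamma)-\mathbb EF_1(\Gamma),F_2(\Gamma)\rangle=\int_0^1\mathbb E\operatorname{tr}\big(\nabla F_1(\Gamma)\nabla F_2(\Gamma_s)^*\big)\,ds,$$
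where $\Gamma$ and $\Gamma_s$ are standard Gaussian vectors with correlation $s$. Apply it, given $Y$, to $F_1=\Psi\circ\Theta$ and $F_2=e\circ\Theta$. With (13) this yields
$$\mathbb E\|e(Z)\|_2^2\le\tau^{-1}\,\mathbb E\|\nabla\Psi(Z)\|_{\rm tr}\le4\tau n.\tag{14}$$

*Entropy comparison.* Fix a maximal separated set $S\subset\mathbb T$, so that $cn\le\#S\le Cn$. Let $S'$ be the random set of $t\in S$ for which $|e(Z)|>\beta$ somewhere on $B(t,1)$. By (11) and (14), $\mathbb E\#S'\le C\tau n/\beta^2$. By subadditivity of entropy and concavity of the binary entropy function, $\operatorname{Ent}(S')/n\to0$ as $\tau\to0$, uniformly in $V$ and $A$.

We have $|Z|\le1$ everywhere. Outside the unit balls about $S'$ we also have $|Z-(g-m)|\le1+\beta$, because $Z+m-e(Z)\in A$. At such a point $Z$ is confined to an interval of length at most $2+\beta-|g-m|$. Since $|g-m|\le5$, it follows that, given $(Y,S')$, the vector $Z$ lies in a set of average half-width at most
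$$1+\tfrac12\big(\beta-\operatorname{av}|g-m|\big)+C\,\#S'/n.$$
Lemma 6 therefore gives
$$\operatorname{Ent}(Z\mid Y,S')\le\ln\operatorname{vol}K+\frac n2\big(\beta-\mathbb E\operatorname{av}|g-m|\big)+C\,\mathbb E\#S'.$$
On the other hand, $\operatorname{vol}M\ge\operatorname{vol}A$ implies
$$\operatorname{Ent}(Z\mid Y,S')\ge\ln\operatorname{vol}K-\delta n-\ln2-I(Z;Y)-\operatorname{Ent}(S').$$
For $\delta$ small and $L$ large, these two bounds give $\mathbb E\operatorname{av}|g-m|\le2\beta$. Some realization of $m$ then has the required property. ∎
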